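# When the Q-digest Is Optimal and How to Beat It: Mergeable Quantiles for Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free fair federated learning needs approximate ranks of the pooled scores. FedFaiREE obtains them from the Q-digest, a deterministic mergeable summary that uses $O(\varepsilon^{-1}\log U)$ words for $U$ possible scores. A single stream needs only $O(\varepsilon^{-1})$ words, and Gupta, Singhal and Wu asked whether that saving survives merging. We prove that none of it does. If message length is measured against the number of scores a message represents, and that number is unbounded, then the Q-digest is optimal up to a constant factor for every $\varepsilon=U^{-c}$ with $0<c<1$. The bound holds for arbitrary encodings. In contrast, if the total sample size is at most $N$ and all messages share one budget, we give a mergeable summary of $O(\varepsilon^{-1}\log\log U)$ words of $\log(NU)$ bits. Both bounds carry over to finding one fair and accurate threshold classifier.

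## 1 Introduction

Federated learning trains a model on data that remain with many clients (McMahan et al., 2017). Whether the model is fair to demographic groups depends on the pooled population, which no client sees. FedFaiREE (Yin et al., 2024) treats this as a problem about ranks. Clients send summaries of their scores, and the server selects group thresholds from approximate ranks. The first direction its authors propose for future work is a more efficient distributed quantile algorithm.

Their summary is the Q-digest (Shrivastava et al., 2004). Its rank error $\varepsilon n$ is deterministic, so it takes nothing from the confidence level of a fairness certificate. It is also *mergeable* (Agarwal et al., 2013): intermediate servers can combine messages in any order without losing the guarantee. It uses $O(\varepsilon^{-1}\log U)$ words. Gupta et al. (2024) removed the factor $\log U$ for a single stream and left full mergeability open. The best published lower bound we know for arbitrary encodings is the streaming bound of Wang (2025), which has no such factor.

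This paper makes three contributions.

First, we prove that merging costs the whole factor $\log U$ when $\varepsilon$ is polynomially small and the sample size is unbounded (Theorem 4.2). This answers the question of Gupta et al. negatively and shows that the Q-digest is optimal in that setting. For sample sizes up to $N$, we determine the cost within a factor $\log\log U$.

Second, we give a summary that replaces $\log U$ by $\log\log U$ when every message may use words of $\log(NU)$ bits (Theorem 4.1). It applies whenever a federation knows a polynomial upper bound on its total sample size.

Third, we show that finding one fair and accurate threshold classifier is as hard as estimating all ranks (Theorem 5.1). The lower bound therefore covers every deterministic mergeable protocol for that task, whether or not it uses quantiles.

### 1.1 Additional Related Work

**Quantile summaries.** The summary of Greenwald and Khanna (2001) is optimal among deterministic comparison-based streaming summaries (Cormode and Veselý, 2020). That lower bound does not cover algorithms that read the bits of a score. For those, the streaming complexity is $\Theta(\varepsilon^{-1}(\log\varepsilon n+\log\varepsilon U))$ bits (Gupta et al., 2024; Wang, 2025). Randomized mergeable summaries, which may fail on a query, are treated by Karnin et al. (2016). Domes and Veselý (2025, 2026) study mergeability under relative error, and their 2025 overview lists the Q-digest as the fully mergeable deterministic summary for a fixed universe.

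**Finite-sample fairness.** FaiREE (Li et al., 2023) and Hou and Zhang (2024) give distribution-free guarantees for centralized data. Xue and Yu (2026) study federated fairness under differential privacy.

**Borrowed ideas.** Proposition 3.1 is a form of Q-digest compression with full nodes, as in Gupta et al. (2024). Proposition 3.2 uses the iterative reweighting of Chazelle and Welzl (1989). The lower bound uses the Sauer–Shelah lemma and a balancing step in the style of Blackwell (1956). Lemma A.3 is related to Wang's lower bound for approximate counting, but we prove it directly.

## 2 Preliminaries

Scores lie in $[U]=\{1,\dots,U\}$, where $U=2^h\ge4$. The *rank function* of a multiset $D$ is $R_D(x)=\#\{z\in D:z\le x\}$.

**Definition 2.1 (Mergeable summary).** A mergeable summary consists of three deterministic maps. The first encodes one score as a binary message, the second merges two messages into one, and the third decodes a message into a function $\hat R$. A multiset $D$ *produces* a message if some binary tree of merges with leaves $D$ ends in that message. The summary is *$(\varepsilon,N)$-accurate* if
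$$\max_x|\hat R(x)-R_D(x)|\le\varepsilon|D|$$
whenever $|D|\le N$ and $D$ produces the decoded message.

The maps may depend on $\varepsilon$, $U$ and $N$, and they are told how many scores their arguments represent. Computation is unrestricted. We allow $N=\infty$.

**Definition 2.2 (Width and peak size).** A summary has *width* $k$ if every message produced by $n\le N$ scores has at most $k\log(nU)$ bits. It has *peak size* $k$ if every such message has at most $k\log(NU)$ bits. We write $k^*(\varepsilon,U,N)$ for the least width of an $(\varepsilon,N)$-accurate summary.

A summary that stores $k$ scores and $k$ counts has width $O(k)$. In particular, the Q-digest is $(\varepsilon,\infty)$-accurate and has width $O(\varepsilon^{-1}\log U)$ (Shrivastava et al., 2004).

**Definition 2.3 (Threshold classifier).** A record has a score $f\in[U]$, a label $Y\in\{0,1\}$ and a group $A\in\{0,1\}$. A pair $\lambda\in\{0,\dots,U\}^2$ defines the classifier $\hat Y=\mathbb 1\{f>\lambda_A\}$. Its violation of Equality of Opportunity (Hardt et al., 2016) is
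$$DEOO(\lambda)=\mathbb P(\hat Y=1\mid Y=1,A=1)-\mathbb P(\hat Y=1\mid Y=1,A=0).$$

**Notation.** $\log$ has base two, and $0<\varepsilon\le1/2$. Inequalities between functions are pointwise. A point $0<x<U$ has *depth* $d(x)=i$ if it is an odd multiple of $2^{h-i}$, and $d(0)=d(U)=0$. Throughout,
$$L=\log\Big(2+\frac{\log N}{\log U}\Big).$$

## 3 Enabling Shorter Messages

### 3.1 Problem formulation

Let $\kappa=\varepsilon/(2h)$. For $n$ scores with rank function $R$, we maintain a nondecreasing estimate $\ell\ge0$ with
$$0\le R-\ell\le\kappa n\,d+E.\tag{1}$$
The first term is at most $\varepsilon n/2$ and is additive under merging. The scalar $E$ collects all other errors and must stay below $\varepsilon n/2$.

The estimate consists of a *base* and several *buffers*. The base has many jumps, each stored with low precision. A small incoming message would be lost at that precision, so it goes to a buffer, which has few counters of high precision.

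### 3.2 Base construction

A *dyadic partition* is obtained from $[0,U]$ by repeatedly splitting intervals of length at least two at their midpoints. Given such a partition, let $d_0(x)=d(x)$ at the endpoints of its intervals. In the interior of an interval, let $d_0(x)$ be the depth of that interval's midpoint. Thus $d_0\le d$.

**Proposition 3.1.** *Let $R$ be the rank function of $n$ scores, let $c>0$, and let $\ell\ge0$ satisfy $0\le R-\ell\le cd+E$. From $\ell$ and $c$ one can compute a dyadic partition with at most $n/c$ split points and a nondecreasing function $b\ge0$, with jumps only at those points and at $U$, such that*
$$0\le R-b\le cd_0+E.$$

The base leaves the error allowance $c(d-d_0)$ unused. The buffers will spend it.

### 3.3 Buffering small messages

**Proposition 3.2.** *Let $1\le t\le Q$ be integers, and let $w\ge0$ be a known function with $\sum_{0<x<U}4^{-w(x)}\le Q$. There is a deterministic one-pass algorithm with $O(Q)$ bits of state that, after reading $m\le2^tQ$ scores with rank function $Z$, holds a nondecreasing function $z\ge0$ with*
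$$0\le Z-z\le\max\{1,2m/Q\}\,(12t+4w).$$

Fix a nondecreasing integer-valued budget $Q(\cdot)$ on $[1/2,N]$ such that
$$Q(n)\ge16\varepsilon^{-1}\log(2nU),\qquad\int_0^{\log N}\frac{du}{Q(2^{u-1})}\le\frac{\varepsilon}{104}.\tag{2}$$
A message stores its size, the size $n_0$ at its last rebuild, a base $(b,d_0)$, and its buffers. Put
$$Q_0=Q(n_0),\qquad t_0=\lceil\kappa Q_0\rceil,\qquad\rho_t=2^{-t}n_0/Q_0.$$
Buffer $t\in\{2t_0,4t_0,8t_0,\dots\}$ runs Proposition 3.2 with parameters $t$, $Q_0$ and $w=d-d_0$, and has output $z_t$. The message decodes to $\ell=b+\sum_t\rho_tz_t$. A single score is stored exactly, with $n_0=1$.

**Algorithm 1: Merging two messages**

**Input:** a message with estimate $\ell$ and parameters as above, and a second message of size $n'$, no larger than the first, with estimate $\ell'$. Their total size is $n$.

1. **Rebuild** if $n>2n_0$ or $n'\ge2^{-t_0}n_0$. Apply Proposition 3.1 to $\ell+\ell'$ with $c=\kappa n$. Round $b$ down to multiples of $2^{-\lceil\kappa Q(n)\rceil}n/Q(n)$, set $n_0=n$, and empty the buffers.
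2. **Buffer** otherwise. Take the least buffer index $t$ with $n'\ge2^{-t}n_0$. Feed that buffer the multiset whose rank function is $\lfloor\ell'/\rho_t\rfloor$.

## 4 Theoretical Guarantees

**Theorem 4.1.** *Let $N<\infty$. Under (2), Algorithm 1 is $(\varepsilon,N)$-accurate, and a message for $n$ scores has $O(Q(n)\log\log U)$ bits. In particular, there are $(\varepsilon,N)$-accurate summaries with*

1. *peak size $O(\varepsilon^{-1}\log\log U)$;*
2. *width $O(\varepsilon^{-1}L\log\log U)$.*

When $N$ is polynomial in $U$, both parts replace the Q-digest's factor $\log U$ by $\log\log U$. The next theorem, our main result, shows that the factor $L$ in part 2 cannot be removed.

**Theorem 4.2.** *There are absolute constants $c_0,C_0>0$ with the following property. If*
$$\Lambda=\min\{\log(1/\varepsilon),\ \log(\varepsilon U),\ L\}\ge C_0,$$
*then every $(\varepsilon,N)$-accurate mergeable summary has width at least $c_0\Lambda/\varepsilon$.*

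Together with the Q-digest, the two theorems give the following.

**Corollary 4.3.** *Fix $0<c<1$ and let $\varepsilon=U^{-c}$. For all large $U$ and all $N\ge U^{C}$, where $C$ is an absolute constant,*
$$\Omega\big(\varepsilon^{-1}\min\{\log U,L\}\big)\le k^*(\varepsilon,U,N)\le O\big(\varepsilon^{-1}\min\{\log U,L\log\log U\}\big).$$
*In particular, $k^*(\varepsilon,U,N)=\Theta(\varepsilon^{-1}\log U)$ for $2^U\le N\le\infty$.*

We outline the proof of Theorem 4.2. Merging many pieces at width $k$ forces a relative error of order $1/k$. The difficulty is that errors from successive levels of a merge tree need not add up: a summary that always rounds to the same grid pays only once.

We defeat all such strategies with a reversible Markov chain on Cantor-like sets. Run forward, the chain describes how a data set splits into pieces. Run backward, it describes where the final query may lie. Reversibility keeps that query spread over many cells at every level, so the summary cannot protect it. The chain also forgets its recent choices quickly, which stops old errors from masking new ones.

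## 5 Extension to Fair Federated Learning

### 5.1 Selecting one fair classifier

An *$(\varepsilon,N)$-fair protocol* is defined as in Definition 2.1, except that it encodes records and decodes a single threshold pair $\hat\lambda$. Consider any pooled set of at most $N$ records with positive labels in both groups. Under its empirical distribution, we require:

- $|DEOO(\hat\lambda)|\le\varepsilon$;
- the error rate of $\hat\lambda$ is at most $\varepsilon$ above that of every pair with $DEOO=0$.

**Theorem 5.1.** *Let $\varepsilon\le1/6$.*

1. *An $(\varepsilon/4,N)$-accurate summary gives an $(\varepsilon,N)$-fair protocol whose messages consist of four summaries and their sizes.*
2. *An $(\varepsilon,5N)$-fair protocol gives a $(3\varepsilon,N)$-accurate summary whose messages are no longer than the protocol's.*

Theorems 4.1 and 4.2 and Corollary 4.3 therefore hold for fair protocols, with different constants.

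### 5.2 Fairness on the population

Suppose client $i$ holds $n_i$ records drawn from an arbitrary distribution $P_i$. Assume that all $n\le N$ records are independent and that the score function was fixed beforehand. The population is $\sum_i(n_i/n)P_i$.

Summarize the $n^{y,a}$ scores with $Y=y$ and $A=a$ by an $(\varepsilon,N)$-accurate summary, for each $(y,a)$. For a confidence level $\beta$, put
$$\tau=\sqrt{\tfrac n2\ln\tfrac{12U}{1-\beta}},\qquad r=2\varepsilon+\frac{\tau}{n^{1,0}}+\frac{\tau}{n^{1,1}}.$$
The server minimizes the estimated error rate over the pairs with estimated $|DEOO|\le\alpha-r$. If there are none, it returns a constant classifier.

**Proposition 5.2.** *With probability at least $\beta$, for every order of merging, the output has population $|DEOO|\le\alpha$. On the same event, its population error is at most $2\varepsilon+8\tau/n$ above that of every pair with population $|DEOO|\le\alpha-2r$.*

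For example, take $\varepsilon=n^{-1/2}$, with $U$ and $N$ polynomial in $n$. Messages then have $O(\sqrt n\log n\log\log n)$ bits, compared with $O(\sqrt n\log^2n)$ for the Q-digest.

## 6 Conclusion

The possible savings over the Q-digest depend on how message length is budgeted. With unbounded sample size and polynomially small error, its width is optimal. With a common budget for a bounded sample size, its factor $\log U$ drops to $\log\log U$. The same statements hold for fair threshold selection.

We do not know whether the remaining factor $\log\log U$ is necessary. Theorem 4.2 concerns deterministic summaries, gives nothing for constant $\varepsilon$, and reaches $\log U$ only for very large $N$. We have not optimized constants or running time.

## A Proofs

### A.1 Proof for Proposition 3.1

Set $b(0)=0$ and $b(U)=\ell(U)$. We process dyadic intervals from the root down, maintaining $0\le R-b\le cd+E$ at their endpoints. For $[l,r]$ of length $2^{h-i}$, put $\delta=i+1-d(r)$. The root and every left child have $\delta=1$. A right child has its parent's $\delta$ plus one.

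If $r-l=1$ or $b(r)-b(l)\le c\delta$, stop and set $b=b(l)$ in the interior. An interior point $x$ has $d_0(x)=i+1$, and
$$b(l)\le R(x)\le R(r)\le b(r)+cd(r)+E\le b(l)+c(i+1)+E.$$

Otherwise split at the midpoint $x$ and set
$$b(x)=\max\{b(l),\min\{\ell(x),b(r)-c\delta\}\}.$$
Then $b(x)\le R(x)$ and $b(l)\le b(x)\le b(r)-c\delta$. Both $\ell(x)$ and $b(r)-c\delta$ are at least $R(x)-cd(x)-E$, so the invariant holds at $x$.

To count the splits, give each interval the potential $b(r)-b(l)-c(\delta-1)$. The potential is nonnegative for the root and for both children of a split. The two children's potentials sum to the parent's minus $c$, and the root's is at most $n$. Hence there are at most $n/c$ splits. ∎

### A.2 Proof for Proposition 3.2

Let $q=\lceil Q/t\rceil$. We first fix a positive integer $p$ and handle at most $Qp$ scores. Each point $0<x<U$ has a weight, initially $4^{-w(x)}$. A *bin* is an interval $(l,r]$, and its interior consists of the points $l<x<r$.

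**Phases.** At the start of a phase, let $W$ be the total weight. Partition $[U]$ into at most $q$ bins, each of interior weight at most $W/q$. To do so, scan from the left and cut whenever the weight since the last cut exceeds $W/q$.

Each bin counts its arriving scores. When a count reaches $p$, *flush* the bin:

- Record $p$ scores at its right endpoint and reset its count.
- Double its interior weights.
- If its interior is nonempty, split it at a weighted median of the interior.

Every bin still has interior weight at most $W/q$.

The phase ends after $q$ flushes. The total weight is then at most $2W$. There are at most $2q$ bins, with counts $c_1,c_2,\ldots<p$ from left to right. Record $p$ scores at the right endpoint of each bin $i$ at which $\lfloor(c_1+\dots+c_i)/p\rfloor$ increases, and discard the counts.

The output $z$ is the rank function of the recorded scores together with the current counts, placed at the right endpoints of their bins.

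**Error.** There are at most $Q/q\le t$ complete phases. All contributions to $Z(x)-z(x)$ are nonnegative. Each phase ending contributes less than $2p$, and the current counts contribute less than $p$. A flush contributes at most $p$, and only if it doubles the weight of $x$.

If the weight of $x$ is doubled $e\ge1$ times, then just before the last doubling
$$4^{-w(x)}2^{e-1}\le2^tQ/q\le t2^t.$$
Thus $e\le1+t+\log t+2w(x)$, and the total error is at most $p(6t+2w(x))$.

**Storage.** A phase is described by the shape of its forest of flushes and one bit per final bin. This takes $O(q)$ bits. The weights and endpoints can be recomputed from these descriptions, because a split point depends only on the weights inside its bin. The total is $O(q(t+1)+q\log(2p))$ bits.

**Unknown length.** Start with $p=1$. When the original stream is about to exceed $Qp$ scores, restart with $2p$ and first feed the old output to the new run. The final $p$ is at most $\max\{1,2m/Q\}\le2^{t+1}$. The errors of the runs form a geometric series, which gives the stated bound. The state, including $m$, has $O(Q)$ bits. ∎

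### A.3 Proof for Theorem 4.1

A base has at most $1/\kappa$ split points. The interior of each of its intervals contributes at most $\sum_i2^i4^{-i}=2$ to $\sum_x4^{-w(x)}$. That sum is therefore at most $3/\kappa+2\le Q_0$.

In a buffered merge, the choice of $t$ gives $t\le2\log(n_0/n')\le Q_0$. Let $m_t$ be the total size of the messages sent to buffer $t$ since the last rebuild. Then $\sum_tm_t\le n_0$, so buffer $t$ reads at most $m_t/\rho_t\le2^tQ_0$ scores. Hence Proposition 3.2 applies.

**Accuracy.** Give each merge, with sizes $n'\le n/2$ as in Algorithm 1, two charges:
$$\frac{50\,n'\log(n/n')}{Q(n/2)}\qquad\text{and}\qquad\frac{2n'}{Q(n/2)}.$$
Let $E$ be the sum of all charges in the merge tree. We prove two claims by induction:

- Inequality (1) holds even without the second charges of the merges buffered since the last rebuild.
- Immediately after a rebuild, (1) holds with $d_0$ in place of $d$.

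Both hold for a single score.

Consider a message with nonempty buffers. Rounding a buffered estimate costs at most $\rho_t\le n'/Q_0$. By Proposition 3.2, buffer $t$ adds error at most $(2m_t/Q_0)(12t+4w)$. Since $Q_0\ge8/\kappa$, these errors total at most
$$\sum_{\text{buffered merges}}\frac{25\,t\,n'}{Q_0}+\kappa n_0(d-d_0).$$
Every buffered merge has $n/2\le n_0\le n$, so the first charges cover the sum. The last term is the allowance that the base left unused. Adding the inductive bounds for the base and the buffered messages proves the first claim.

At a rebuild, Proposition 3.1 replaces $d$ by $d_0$. Under either trigger, the rounding unit is at most $2(n-n_0)/Q(n)$, where $n_0$ is the old value. This is covered by the unused second charges, including that of the current merge. The induction is complete.

The two charges of a merge total at most
$$52\,n'\int_{\log n'}^{\log n}\frac{du}{Q(2^{u-1})}.$$
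Divide this equally among the $n'$ scores of the smaller part. The intervals $[\log n',\log n]$ charged to a given score do not overlap. By (2), $E\le\varepsilon n/2$, and so (1) gives error at most $\varepsilon n$.

**Length.** The partition takes $O(1/\kappa)$ bits. The base values form a nondecreasing sequence of $O(1/\kappa)$ integers, in rounding units, bounded by $2^{t_0}Q_0\le2^{t_0}t_0/\kappa$. Such a sequence takes $O(t_0/\kappa)=O(Q_0)$ bits.

Buffer indices satisfy $t\le2\log n_0$, while $t_0\ge8\log(n_0)/h$. So at most $\log h$ buffers are used, each with $O(Q_0)$ bits.

For parts 1 and 2, take respectively
$$Q(n)=\lceil104\,\varepsilon^{-1}\log(2NU)\rceil\quad\text{and}\quad Q(n)=\lceil104\,\varepsilon^{-1}L\log(2nU)\rceil.$$
Both satisfy (2), the second because $\int_0^{\log N}du/(u+h)\le L$. ∎

### A.4 Proof for Theorem 4.2

Fix an $(\varepsilon,N)$-accurate summary of width $k$. We may assume $k\ge1$. Put
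$$H=\lfloor\Lambda/5\rfloor,\qquad\gamma=2^{-16},\qquad G=\lfloor2^{-27}/\varepsilon\rfloor.$$
If $C_0$ is large enough, then
$$H\ge2^{27},\qquad4^H\le1/\varepsilon,\qquad G4^{2H+1}\le U,\qquad U^{3^{H+2}}\le N.\tag{3}$$

**Envelopes.** A *state* is a size $n$ together with a message produced by $n$ scores. The *envelope* of a state $s$ is $u_s(x)=\max R_D(x)$, where the maximum is over all $D$ that produce $s$. Write $\oplus$ for merging. If $D$ produces $s$, then
$$u_{s\oplus s'}\ge u_s+u_{s'},\qquad u_s-R_D\le2\varepsilon|D|.\tag{4}$$
The first inequality holds because merging depends only on the states. The second holds because all multisets producing $s$ receive the same estimate. We add an empty state, which has envelope zero and is neutral for $\oplus$.

**The chain.** Take $G$ disjoint intervals of length $4^{2H+1}$ in $[U]$, called *blocks*. A block at *height* $i\in\{0,\dots,2H\}$ carries a list of $i$ sign vectors, of lengths $1,2,\dots,2^{i-1}$. The list determines $2^i$ disjoint *live cells* as follows.

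At height zero, the whole block is live. To *grow* the block, append one sign for each live cell, from left to right. A cell with sign $+1$ is replaced by its first two quarters. A cell with sign $-1$ is replaced by its last two quarters.

A *configuration* $\theta$ specifies all blocks. In one step of the chain, each block independently does the following:

- With probability $1/3$, it grows, using fresh uniform signs.
- With probability $2/3$, it deletes its last sign vector.

A move that would leave $\{0,\dots,2H\}$ does nothing.

Let $\pi$ be the law under which the blocks are independent, height $i$ has probability proportional to $2^{-i}$, and signs are uniform. A specified growth from height $i$ has transition probability $\frac13 2^{-2^i}$ and multiplies the block's $\pi$-probability by $\frac12 2^{-2^i}$. Its reverse has probability $\frac23$. So the chain is reversible with respect to $\pi$.

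Let $\mu_\theta$ give each live cell mass one, spread uniformly. Its total mass is denoted $|\theta|$ and is at most $U$. A live cell is *central* if its block has height between $1$ and $H$. Let $\mu^\circ_\theta$ be the restriction of $\mu_\theta$ to the central cells, and let $C_\theta$ be their number. The *middle points* of a cell are those in its second and third quarters. Define
$$\nu_j^\theta=\mathbb E[\mu_{\theta_j}\mid\theta_0=\theta],\qquad F_j^\theta(x)=\nu_j^\theta([1,x]).$$

We write $\theta'$ for the successor of $\theta$. It is determined by the vector $\omega$ of new heights and by the fresh signs $\xi$, which are indexed by the live cells of the growing blocks.

**Lemma A.1.** *For $j\le H$ we have $\nu_j^\theta\ge\frac12\mu_\theta^\circ$. Moreover, fix $j<H$, $\theta$ and $\omega$. If $x$ is a middle point of a central cell $I$ of $\theta$ whose block grows, then*
$$F_j^{\theta'}(x)=\mathbb E_\xi F_j^{\theta'}(x)+\alpha(x)\xi_I,$$
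*where $\alpha(x)\in[1/4,1]$ does not depend on $\xi$.*

*Proof.* Consider one block, with heights $i=i_0,i_1,\dots,i_j$. Conditional on these heights, all sign vectors above the minimum height are fresh, and each fresh growth doubles the expected measure. Write $\theta|_r$ for the truncation of the block's list to height $r$. On this block,
$$\nu_j^\theta=\sum_{r\le i}\beta_j(i,r)\,\mu_{\theta|_r},\qquad\beta_j(i,r)=\mathbb E\big[2^{i_j-r}\mathbb 1\{\min_ti_t=r\}\big].$$

Suppose $i\ge1$ and $i+j\le2H$. A path that stays at or above $i$ is then unaffected by the boundaries. The factor $2^{i_j-i}$ turns its up and down probabilities into $2/3$ and $1/3$. A walk with those probabilities never goes below its start with probability $1/2$. Hence $\beta_j(i,i)\in[1/2,1]$, which proves the first claim.

For the second claim, apply the formula to $\theta'$, where the block of $I$ has height $i+1$. In each growing block only the top term depends on $\xi$, and it gives every old live cell a mass independent of $\xi$. So only $\xi_I$ affects $F_j^{\theta'}(x)$.

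Put $q=|I\cap[1,x]|/|I|\in(1/4,3/4]$. Then
$$\mu_{\theta'}(I\cap[1,x])=2q+2\xi_I\min\{q,1-q\}.$$
Therefore $\alpha(x)=2\beta_j(i+1,i+1)\min\{q,1-q\}\in[1/4,1]$. ∎

The next lemma bounds how much the errors inherited from many levels can depend on the fresh signs.

**Lemma A.2.** *Let $f_0,f_1,\dots$ be finitely many functions from configurations to $[0,\gamma]$, and put $g(\theta')=\sum_t\mathbb E[f_t(\theta_t)\mid\theta_0=\theta']$. For fixed $\theta$ and $\omega$,*
$$\operatorname{Var}_\xi g(\theta')\le(35\gamma)^2.$$

*Proof.* Fix $t$, and let $\zeta$ be the randomness used in the $t$ steps after $\theta'$. It is independent of $\xi$.

A block that has just grown keeps its signs from $\xi$ only if its height never falls below its height in $\theta'$. Until such a fall, the height is bounded above by a free walk with up probability $1/3$. A step $X$ of that walk satisfies $\mathbb E2^{X/2}=\sqrt{8/9}$. So the signs survive with probability at most $(8/9)^{t/2}$.

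For fixed $\zeta$, expand $f_t(\theta_t)=\sum_Sa_\zeta(S)\prod_{I\in S}\xi_I$. If $S\ne\emptyset$, then $a_\zeta(S)=0$ unless the signs in $S$ survive. By Cauchy–Schwarz,
$$(\mathbb E_\zeta a_\zeta(S))^2\le(8/9)^{t/2}\,\mathbb E_\zeta a_\zeta(S)^2.$$
By Parseval's identity, the $t$-th term of $g$ has variance at most $(8/9)^{t/2}\gamma^2$. Now sum the standard deviations, using $\sum_t(8/9)^{t/4}<35$. ∎

We next force a new error in one sequence of merges. For a probability distribution $p$, write $p(f)$ for the mean of $f$.

**Lemma A.3.** *Let $T\ge2^{152}$ be an integer, let $p_1,\dots,p_m$ be probability distributions on $[U]$, and let $\bar v\in\mathbb R^U$. Suppose that each $\sigma\in\{\pm1\}^m$ has a state $s_\sigma$ and a vector $v_\sigma\le u_{s_\sigma}/T$ such that, on the support of each $p_i$,*
$$v_\sigma=\bar v+\sigma_i\alpha+\eta_\sigma,\qquad\tfrac14\le\alpha\le1,\qquad p_i(|\eta_\sigma|)\le\tfrac1{36}.$$
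*Suppose also that merging at most $T$ of these states one after another, starting from the empty state, can reach at most $T^{m/144-2}$ states. Then there are $\sigma^1,\dots,\sigma^T$ whose merged state $s$ satisfies*
$$e:=u_s/T-\sum_\tau v_{\sigma^\tau}\ge0,\qquad\sum_ip_i(\min\{e,T\})\ge mT/68.$$

*Proof.* We steer the envelope toward a point that no reachable state is close to. Let $\psi(w)=\min\{w,3T\}$. For $y\in[0,\sqrt T]^m$, a reachable state $s$ and a time $\tau$, put
$$z_i(s,\tau)=p_i\big(\psi(u_s/T-\tau\bar v)\big)-y_i.$$

Fix $(s,\tau)$ and draw $y$ uniformly. The probability that $|z_i|<2$ for at least $m/36$ indices is at most $2^m(4/\sqrt T)^{m/36}\le T^{-m/144}$. By a union bound, we can fix $y$ so that this happens for no reachable $s$ and no $\tau<T$.

Starting from the empty state, merge in $s_{\sigma^\tau}$ at step $\tau$, where $\sigma_i^\tau$ is opposite in sign to the current $z_i$. Ties are broken arbitrarily. Let $s^\tau$ be the resulting state, and put $w^\tau=u_{s^\tau}/T-\tau\bar v$. By (4), on the support of $p_i$,
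$$w^\tau=\tilde w^\tau+e^\tau,\qquad\tilde w^\tau=w^{\tau-1}+\sigma_i^\tau\alpha+\eta_{\sigma^\tau},$$
where $e^\tau\ge0$ everywhere and $\sum_\tau e^\tau=e$. Put
$$Z=\sum_\tau|\eta_{\sigma^\tau}|,\qquad a_i=p_i(\min\{e,T\})/T.$$
Note that $p_i(Z)\le T/36$.

The change in $z_i$ at step $\tau$ has two parts. The first is $c_i^\tau=p_i(\psi(\tilde w^\tau)-\psi(w^{\tau-1}))$, and $|c_i^\tau|\le2$. Wherever $e<T$ and $Z<T$, we have $w^{\tau-1}\le3T-1$, so $\psi$ does not truncate a move of size $\alpha$. Such points have $p_i$-mass at least $1-a_i-1/36$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\sigma_i^\tau c_i^\tau\ge\tfrac14\big(1-a_i-\tfrac1{36}\big)-\tfrac1{36}=\tfrac{31}{144}-\tfrac{a_i}4.$$

The second part is $p_i(\psi(w^\tau)-\psi(\tilde w^\tau))\ge0$. At each point, the sum over $\tau$ of $\psi(w^\tau)-\psi(\tilde w^\tau)$ is at most $e$. By telescoping, it is also at most $4T+Z$. Hence the second parts total at most $4a_iT+T/36$.

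When $|z_i|\ge2$, the first part reduces $|z_i|$ by $\sigma_i^\tau c_i^\tau$. Otherwise it increases $|z_i|$ by at most $2$. Let $N_i$ be the number of steps of the latter kind. Initially $|z_i|\le\sqrt T$, so
$$0\le\sqrt T-T\big(\tfrac{31}{144}-\tfrac{a_i}4\big)+\tfrac94N_i+4a_iT+\tfrac T{36}.$$
By the choice of $y$, the average of the $N_i$ is at most $T/36$. Thus the average $\bar a$ of the $a_i$ satisfies $\frac{17}4\bar a\ge\frac3{16}-\frac1{16}-T^{-1/2}\ge\frac1{16}$. ∎

We now stack $H$ levels of merges. Put
$$K=2U^5,\qquad T_0=U^7,\qquad T_j=2KT_{j-1}^2,\qquad m_0=2^{17}k+2^{H+6}.$$
Since $T_j\le T_{j-1}^3$, (3) gives $2UT_H\le N$.

**Lemma A.4.** *There are sets $X_j^\theta\subseteq[U]$, for $1\le j\le H$ and all $\theta$, with $\mu_\theta^\circ(X_j^\theta)\ge(C_\theta-m_0)/8$ and the following property. Define*
$$g_0^\theta=0,\qquad g_j^\theta=\gamma\mathbb 1_{X_j^\theta}+\mathbb E[g_{j-1}^{\theta'}\mid\theta].$$
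*For each $0\le j\le H$ and each $\theta$, some multiset $D$ produces a state $s$ with*
$$R_D\le T_j\big(F_j^\theta+2j/U\big),\qquad u_s\ge T_j\big(F_j^\theta+g_j^\theta-2j/U\big).\tag{5}$$

*Proof.* The first inequality in (5) implies $|D|\le2UT_j\le N$. For $j=0$, take the multiset with multiplicities $T_0\mu_\theta$, which are integers.

Suppose that level $j-1$ has been constructed for all configurations. Fix $\theta$ and write $T=T_{j-1}$. To *play* a successor $\theta'$ is to include one copy of its level-$(j-1)$ multiset and state. That state has envelope at least $Tv_{\theta'}$, where
$$v_{\theta'}=F_{j-1}^{\theta'}+g_{j-1}^{\theta'}-2(j-1)/U.$$
We make $K$ rounds of $2T$ plays each and merge all the results.

*Step 1: balancing.* Let $Y(\theta')\in\mathbb R^{2U}$ be the vector $(F_{j-1}^{\theta'},g_{j-1}^{\theta'})$ minus its conditional mean given $\theta$. Then $\|Y\|_2^2\le2U^3$.

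At the start of a round, let $S$ be the sum of $Y$ over all earlier plays, and put $b=-\min_{\theta'}\langle S,Y(\theta')\rangle\ge0$. Call $\theta'$ *allowed* if $\langle S,Y(\theta')\rangle\le b$. By Markov's inequality applied to $\langle S,Y\rangle+b$, a random successor is allowed with probability at least $1/2$.

Each round consists of $T$ allowed plays and $T$ plays of a minimizer. Its contribution has nonpositive inner product with $S$, so $\|S\|_2^2$ grows by at most $8T^2U^3$. After $K$ rounds,
$$\|S\|_\infty\le2KT/U.\tag{6}$$

*Step 2: choosing cells.* Each round has a surplus $e\ge0$. This is the envelope of its $T$ merged allowed plays, divided by $T$, minus the sum of their vectors $v$. Let $\Gamma$ be the sum of $\min\{e,T\}$ over the rounds so far.

Call a point *saturated* if $\Gamma\ge2\gamma KT$ there. Call a central cell *open* if at least half of its middle points are unsaturated. A round is *active* if $C_\theta\ge m_0$ and the number $V$ of open cells is at least $C_\theta/2$. In other rounds, the allowed plays are arbitrary.

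Consider an active round. The number of open cells in growing blocks has mean $V/3$ and variance at most $\frac29 2^HV$. Since $V\ge2^{H+5}$, Chebyshev's inequality shows that this number is at least $V/6$ with probability at least $3/4$. Also, with probability at least $1/3$ over $\omega$, at least a quarter of the sign vectors $\xi$ are allowed. Fix an $\omega$ with both properties.

Put $m=\lfloor V/48\rfloor\ge C_\theta/100$, and select $8m$ open cells in growing blocks. For each selected cell $I$, let $p_I$ be uniform on its unsaturated middle points.

*Step 3: controlling $m$ signs.* Write $\eta_\xi=g_{j-1}^{\theta'}-\mathbb E_\xi g_{j-1}^{\theta'}$. Call $I$ *bad for $\xi$* if $p_I(|\eta_\xi|)>1/36$. By Lemma A.2 and the Jensen and Markov inequalities, this has probability at most $(36\cdot35\gamma)^2\le1/256$. So at least an eighth of all $\xi$ are allowed and have at most $m/4$ bad cells.

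There are at most $\sum_{i\le m/4}\binom{8m}{i}\le2^{1.7m}$ possible sets of bad cells for these $\xi$. Keep the $\xi$ that share the most frequent such set. Their restrictions to the other selected cells take at least $2^{7.75m-3-1.7m}\ge2^{6m}$ values.

The Sauer–Shelah lemma (Sauer, 1972) says that a family of more than $\sum_{i<m}\binom ni$ vectors in $\{\pm1\}^n$ realizes every sign pattern on some $m$ coordinates. Since $\sum_{i\le m}\binom{8m}i\le2^{4.4m}$, we obtain $m$ cells with the following property. Every sign pattern on them is realized by an allowed $\xi$ for which none of them is bad.

By Lemma A.1, these plays have the form required by Lemma A.3, with $\bar v=\mathbb E_\xi v_{\theta'}$. A merge of at most $T$ of them represents at most $2UT^2$ scores. The width bound therefore permits at most $1+(2U^2T^2)^{k+1}\le T^{3k+3}$ states. As $m\ge1310k$, this is at most $T^{m/144-2}$. Lemma A.3 supplies the $T$ allowed plays of the round, with
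$$\sum_Ip_I(\min\{e,T\})\ge mT/68.$$

*Step 4: accumulating the surplus.* Consider
$$\Phi=\int\min\{\Gamma,\,2\gamma KT+T\}\,d\mu_\theta^\circ\le C_\theta T(2\gamma K+1).$$
The support of each $p_I$ is unsaturated and has $\mu_\theta^\circ$-mass at least $1/4$. An active round therefore increases $\Phi$ by at least $mT/272\ge C_\theta T/27200$. Since $K/27200>2\gamma K+1$, some round is inactive.

Let $X_j^\theta$ be the final saturated set. If $C_\theta\ge m_0$, then more than half of the central cells are no longer open, so $\mu_\theta^\circ(X_j^\theta)\ge C_\theta/8$. If $C_\theta<m_0$, the required bound is trivial.

By (4), the final state has envelope at least $T(\sum_{\text{plays}}v+\Gamma)$, and $\Gamma\ge2\gamma KT\,\mathbb 1_{X_j^\theta}$. Also $F_j^\theta=\mathbb E[F_{j-1}^{\theta'}\mid\theta]$. Together with (6), this gives the second inequality in (5). Summing the inductive rank bounds and using (6) gives the first. ∎

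**Completing the proof.** By (4) and (5), every configuration satisfies
$$g_H^\theta\le2\varepsilon F_H^\theta(U)+4.\tag{7}$$
Run the chain from $\theta_0\sim\pi$, and put $M=\mathbb E|\theta_0|$. Each height contributes the same expected number of live cells, and a block has at most $4^H$ of them. Hence
$$GH\le M\le3GH,\qquad\mathbb EC_{\theta_0}\ge M/3,\qquad\mathbb E|\theta_0|^2\le M(M+4^H).$$

Reversibility gives $\mathbb E[\mu_{\theta_0}\mid\theta_t]=\nu_t^{\theta_t}$. By Lemmas A.1 and A.4,
$$\mathbb E\int g_H^{\theta_0}\,d\mu_{\theta_0}=\gamma\sum_{t=0}^{H-1}\mathbb E\,\nu_t^{\theta_t}\big(X_{H-t}^{\theta_t}\big)\ge\frac{\gamma H}{16}\Big(\frac M3-m_0\Big).$$
By (7), Cauchy–Schwarz and (3), the same quantity is at most
$$2\varepsilon\,\mathbb E\big[|\theta_0||\theta_H|\big]+4M\le M(2\varepsilon M+6)\le12\cdot2^{-27}HM\le\frac{\gamma HM}{96}.$$

It follows that $m_0\ge M/6\ge GH/6$. Since $G\ge2^{-28}/\varepsilon\ge2^{-28}4^H$, we have $2^{H+6}\le GH/12$. Therefore $2^{17}k\ge GH/12$, and so $k\ge2^{-49}H/\varepsilon$. ∎

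### A.5 Proof for Theorem 5.1

For part 1, keep one summary for each pair $(y,a)$. These estimate every empirical $DEOO$ within $\varepsilon/2$ and every empirical error rate within $\varepsilon/4$. Minimize the estimated error over the pairs with estimated $|DEOO|\le\varepsilon/2$. This set contains every exactly fair pair, and all its members have $|DEOO|\le\varepsilon$.

For part 2, encode each score as a positive record of group $0$, and merge using the protocol. Let $R$ be the rank function of the $n$ scores. To estimate $R(x)$, the decoder tries each $r\in\{0,\dots,n\}$. It merges a copy of the message with

- $3n$ negative records of group $0$ with score $x$;
- $r$ positive records of group $1$ with score $1$;
- $n-r$ positive records of group $1$ with score $2$.

Call $r$ *successful* if the protocol then returns a pair with $\lambda_0\ge x$ and $\lambda_1\le1$. For a successful $r$, fairness gives $R(x)\le R(\lambda_0)\le r+\varepsilon n$.

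Now take $r=R(x)$. The pair $(x,1)$ is exactly fair and makes $2r$ errors, so the returned pair makes at most $2r+5\varepsilon n<3n$ errors. This forces $\lambda_0\ge x$. If $\lambda_1\ge2$, fairness forces at least $(2-\varepsilon)n$ errors, and then $r\ge(1-3\varepsilon)n$. So $r=R(x)$ is successful unless $R(x)\ge(1-3\varepsilon)n$.

The decoder returns the least successful $r$, or $n$ if there is none. In every case its error is at most $3\varepsilon n$. ∎

### A.6 Proof for Proposition 5.2

Let $F^{1,a}$ be the population distribution function of the score given $Y=1$ and $A=a$. Let $R^{1,a}$ be the rank function of the corresponding pooled scores. Then
$$R^{1,a}(x)-n^{1,a}F^{1,a}(x)=\sum_{\text{records}}\mathbb 1\{Y=1,A=a\}\big(\mathbb 1\{f\le x\}-F^{1,a}(x)\big).$$
The summands are independent, and each lies in an interval of length one. Their sum has mean zero because the population weights are $n_i/n$.

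Apply Hoeffding's inequality to these sums, and to the numbers of false negatives and false positives for each group and threshold. At most $6U$ of these sums are nonconstant. With probability at least $\beta$, all of them are within $\tau$ of their means.

On this event, every estimated $DEOO$ is within $r$ of its population value. Every estimated error rate is within $\varepsilon+4\tau/n$ of its population value. Both statements hold for every order of merging, because the summaries' guarantees are deterministic.

Hence every candidate has population $|DEOO|\le\alpha$, as does a constant classifier. Every pair with population $|DEOO|\le\alpha-2r$ is a candidate. Comparing estimated error rates completes the proof. ∎
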